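\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Error tails and cost tails of unbiased multilevel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

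\begin{document}

\begin{abstract}
Unbiased multilevel estimators can match multilevel Monte Carlo (MLMC)
asymptotically in variance and expected cost, but their error and their cost
have heavy tails. We ask whether any algorithm, adaptive and nonlinear ones
included, can avoid this. Under the usual rate conditions, an unbiased estimator
with a finite $p$th moment, whose cost has a finite $r$th moment, is shown to
exist if and only if $r(1-1/p)$ lies below an explicit threshold. Whenever one
exists, there is one with the complexity of MLMC. At the rates of the Milstein
scheme, finite variance forces a cost of infinite variance, and an exponential
moment forces an infinite expected cost. At the endpoint $p=\infty$, the error
can be made exactly normal, with a cost which is of the MLMC order in probability.
\end{abstract}

\maketitle

\section{Introduction}

Multilevel Monte Carlo (MLMC), due to \citet{heinrich} and \citet{giles08},
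estimates an expectation from a hierarchy of increasingly accurate and
expensive approximations. The debiasing techniques of \citet{mcleish} and
\citet{rg} remove the remaining bias by choosing the level at random.
\citet{vihola} placed both in one framework, and proved that a stratified choice
of the levels brings the variance and the expected cost asymptotically down to
those of MLMC. Measured by these two quantities, unbiasedness is free.

The tails behave differently. With the Milstein scheme and the optimal level
distribution, the stratified estimator typically has an infinite third moment,
and its cost has an infinite moment of order $3/2$, at every sample size (Remark
\ref{rem:strat}). Changing the level distribution lightens one tail and makes
the other heavier. This paper asks whether that is a feature of the known
schemes or of unbiasedness itself. \emph{For which $p$ and $r$ is there an
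unbiased estimator, of any form, with a finite $p$th moment and a cost with a
finite $r$th moment? Can it still be as efficient as MLMC?}

Earlier optimality results compare level distributions within a given family of
estimators, by the product of variance and expected cost \citep{rg,cui,hz}. When
these cannot both be finite, \citet{rg} and \citet{zbg} keep the variance finite
and let the expected cost be infinite. \citet{sw} make the opposite choice for
nested expectations, and \citet{wbg} study the effect of the cost tail on
parallel completion times. These works analyse particular constructions. We are
not aware of an earlier result that determines the attainable moments over all
algorithms. Our lower bounds combine the ideas of the sequential Cram\'er--Rao
inequality of \citet{wolfowitz} and the $L^p$ bounds of \citet{barankin}. In the
different setting of Bernoulli factories, moments of the running time were
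studied by \citet{np}.

Section \ref{sec:setting} defines the estimators. Section \ref{sec:lower} gives
an inequality between the moments of error and cost, which holds for arbitrary
laws and costs of the levels and is sharp up to an absolute constant (Theorem
\ref{thm:local}). The main result is Theorem \ref{thm:main} in Section
\ref{sec:main}. It identifies the attainable pairs $(p,r)$ in all three regimes
of the MLMC complexity theorem, boundary cases included, and shows that each is
attained at the complexity of MLMC. Section \ref{sec:eff} shows that in the
canonical regime the limiting variance and cost of MLMC can be retained as well
(Theorem \ref{thm:eff}). Section \ref{sec:normal} treats exactly normal errors
(Theorem \ref{thm:normal}), and Section \ref{sec:discussion} discusses the
results and their limitations.

We write $\|X\|_r:=(\E|X|^r)^{1/r}$ for every $r>0$, and
$[x]_u:=(-u)\vee(x\wedge u)$. Throughout, $p>1$ is the order of a moment of the
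error, $r>0$ is the order of a moment of the cost, $1/p+1/p'=1$, and
\[
  \rho:=r/p'=r(1-1/p).
\]
The letter $c$ denotes positive constants which may change from line to line.

\section{Estimators and their cost}
\label{sec:setting}

Let $(\Delta_i)_{i\ge1}$ be integrable level differences, typically
$\Delta_i=Y_i-Y_{i-1}$ with $Y_0=0$ and $\E Y_i\to\E Y$. A \emph{model} is the
sequence $P=(P_i)_{i\ge1}$ of their laws. The target is the convergent series
$\mu(P):=\sum_i\E\Delta_i$. One realisation of $\Delta_i$ has a known cost
$\kappa_i\ge1$.

\begin{definition}
\label{def:est}
An \emph{estimator} has access to an auxiliary random variable $U$. At step $j$,
as a measurable function of $U,X_1,\ldots,X_{j-1}$, it either halts with an
output $Z$, or \emph{calls} a level $I_j$ and receives a fresh realisation
$X_j\sim P_{I_j}$. It must halt almost surely under every model considered. The
number of calls to level $i$ is $N_i$, and the \emph{cost} is
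$K:=\sum_i\kappa_iN_i$. The estimator is \emph{unbiased} on a set of models if
$\E_PZ=\mu(P)$ for each of them.
\end{definition}

The definition allows stratification, pilot runs, stopping rules, the dependent
randomisation of \citet[\S7]{vihola}, and any nonlinear processing of the
samples. Coupled levels are treated in Proposition \ref{prop:coupled} and Remark
\ref{rem:coupled}.

The simplest example is the single term estimator $Z=\Delta_R/\pi_R$, where
$\P(R=i)=\pi_i>0$ and $K=\kappa_R$. H\"older's inequality gives
\begin{equation}
  \|Z\|_p\|K\|_r^{\rho}\ \ge\ \E(|Z|K^\rho)=\sum_{i\ge1}\kappa_i^\rho\,\E|\Delta_i|,
  \label{eq:single}
\end{equation}
and the right-hand side does not depend on $(\pi_i)$. This is the origin of the
exponent $\rho$.

\begin{remark}
\label{rem:strat}
The stratified single term estimator is an average of $n$ independent variables
whose equal mixture is the single term estimator. It therefore has the same
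finite moments, and the same holds for its cost. Suppose that $\kappa_i=2^i$ and
$\var(\Delta_i)\asymp4^{-i}$, as is typical of the Milstein scheme. The optimal
distribution is then $\pi_i\asymp2^{-3i/2}$, and both
$\sum_i\E|\Delta_i|^3/\pi_i^2$ and $\sum_i\pi_i\kappa_i^{3/2}$ diverge.
\end{remark}

\section{A lower bound for all unbiased estimators}
\label{sec:lower}

An inequality like \eqref{eq:single} holds for every estimator that remains
unbiased when the laws of the levels are slightly reweighted. Let
$\cN_\delta(P)$ be the set of models $Q$ that differ from $P$ at finitely many
levels and satisfy $|\mathrm{d}Q_i/\mathrm{d}P_i-1|\le\delta$ for all $i$. For
$I\subset\N$, let $K_I:=\sum_{i\in I}\kappa_iN_i$.

\begin{theorem}
\label{thm:local}
Let $2\le p<\infty$, $r\ge1$ and $\delta,\epsilon>0$. Suppose that $Z$ is
unbiased on $\cN_\delta(P)$, and that $\|Z-\mu(Q)\|_p\le\epsilon$ under every
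$Q\in\cN_\delta(P)$. Then, under $P$ and for every $I\subset\N$,
\begin{equation}
  \epsilon\,\|K_I\|_r^{\rho}\ \ge\ \frac1{24}\sum_{i\in I}\kappa_i^\rho\,
  \|\Delta_i-\E\Delta_i\|_p .
  \label{eq:local}
\end{equation}
\end{theorem}

\noindent The proof is in Appendix \ref{app:local}.

\begin{remark}
Only the constant can be improved. Let $a_i:=\|\Delta_i-\E\Delta_i\|_p$ and
suppose that $0<\sum_i\kappa_i^\rho a_i<\infty$. Take
$\pi_i\propto a_i\kappa_i^{-r/p}$ and $Z=\mu(P)+(\Delta_R-\mu_R)/\pi_R$, where
$\mu_i:=\E_P\Delta_i$. This estimator is unbiased on $\cN_\delta(P)$, and direct
calculation gives $\|Z-\mu(P)\|_p\|K\|_r^\rho=\sum_i\kappa_i^\rho a_i$ under
$P$. Its error on $\cN_\delta(P)$ is larger by a factor at most $1+2\delta$.
\end{remark}

\begin{corollary}
\label{cor:sde}
Let $\kappa_i=2^i$ and let $Z$ be unbiased on $\cN_\delta(P)$.
\begin{enumerate}[(i)]
\item Suppose that $\var(\Delta_i)\ge c2^{-i}$ (Euler rate). If $\var_Q(Z)$ is
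bounded on $\cN_\delta(P)$, then $\E_PK=\infty$.
\item Suppose that $\var(\Delta_i)\ge c4^{-i}$ (Milstein rate). If $\var_Q(Z)$
is bounded on $\cN_\delta(P)$, then $\E_PK^2=\infty$. If
$\E_Qe^{t|Z-\mu(Q)|}$ is bounded there for some $t>0$, then $\E_PK=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The claims about the variance follow from \eqref{eq:local} with $(p,r)=(2,1)$
and $(2,2)$. The exponential moment allows $\epsilon=Ap$ for all $p\ge2$, with a
constant $A$. With $r=1$ and $I=\{i:i>m\}$, we obtain
$Ap(\E K_I)^{1/p'}\ge c\sum_{i>m}2^{-i/p}$. Dividing by $p$ and letting
$p\to\infty$ gives $\E K_I\ge c/(A\log2)$ for every $m$, so the series
$\sum_i\kappa_i\E N_i$ diverges.
\end{proof}

Coupled sum estimators refine one realisation through successive levels. To
cover them, let $(\xi_i)_{i\ge1}$ be random vectors with joint law $P$ and
natural filtration $(\F_i)_{i\ge0}$, and let $Y$ be an integrable function of
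the sequence. The estimator now has independent copies of the sequence at its
disposal. A call at level $i$ costs $\kappa_i$ and reveals $\xi_i$ in a copy
whose earlier coordinates have been revealed. The target is $\mu(Q):=\E_QY$, and
$\cN_\delta(P)$ consists of the laws whose density with respect to $P$ depends
on finitely many coordinates and is within $\delta$ of one.

\begin{proposition}
\label{prop:coupled}
In this setting, Theorem \ref{thm:local} holds with
$\|\Delta_i-\E\Delta_i\|_p$ replaced by $\E|D_i|$, where
$D_i:=\E(Y\mid\F_i)-\E(Y\mid\F_{i-1})$.
\end{proposition}

\noindent The proof is also in Appendix \ref{app:local}.

\begin{example}
Let $\F_i$ be generated by a Brownian motion $B$ on the mesh of width $2^{-i}$,
and let $\kappa_i=2^i$. For the Ornstein--Uhlenbeck value
$Y=\int_0^1e^{t-1}\mathrm{d}B_t$, the variable $D_i$ is centred normal with
variance of order $4^{-i}$. The conclusions of Corollary \ref{cor:sde}(ii)
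follow by the same proof, whatever discretisation is used. To escape them, a
method must rely on the exact law of $B$ for its unbiasedness, as exact
simulation does.
\end{example}

\section{Attainable moments}
\label{sec:main}

We turn to the exponential framework of \citet[Theorem 1]{giles15}, with a bound
on the $q$th moments of the levels.

\begin{condition}
\label{cond:rates}
Let $\gamma>0$, $0<\beta\le2\alpha$ and $2\le q\le\infty$. The costs are
$\kappa_i=2^{\gamma i}$, and $\cP$ is the set of all models with
\[
  |\E\Delta_i|\le w_i:=2^{-\alpha i}\qquad\text{and}\qquad
  \|\Delta_i\|_q\le s_i:=2^{-\beta i/2}\qquad\text{for all }i\ge1.
\]
\end{condition}

Known multiplicative constants can be removed by scaling. The inequality
$\beta\le2\alpha$ is no restriction, because $|\E\Delta_i|\le\|\Delta_i\|_q$.
For $\epsilon<1/e$, MLMC attains root mean square error $\epsilon$ at a cost of
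order $C(\epsilon)$, defined below together with a critical exponent:
\[
  C(\epsilon):=\begin{cases}
    \epsilon^{-2},&\beta>\gamma,\\
    \epsilon^{-2}(\log\epsilon)^2,&\beta=\gamma,\\
    \epsilon^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma,
  \end{cases}
  \qquad
  \rho_0:=\begin{cases}
    \dfrac{\beta}{2\gamma},&\beta\ge\gamma,\\[2ex]
    \dfrac{\alpha}{2\alpha+\gamma-\beta},&\beta<\gamma.
  \end{cases}
\]

\begin{definition}
The pair $(p,r)$ is \emph{admissible} if
\[
  r\Big(1-\frac1p\Big)<\begin{cases}
    \rho_0,&p\le q,\\ \rho_0\wedge(1-1/q),&p>q.
  \end{cases}
\]
\end{definition}

\begin{theorem}
\label{thm:main}
Assume Condition \ref{cond:rates}, and let $1<p<\infty$ and $r>0$. The following
are equivalent.
\begin{enumerate}[(i)]
\item Some estimator is unbiased on $\cP$ and has $\E_P|Z|^p<\infty$ and
$\E_PK^r<\infty$ for every $P\in\cP$.
\item There is a constant $c$ such that, for every $\epsilon\in(0,1/e)$, some
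estimator is unbiased on $\cP$ and satisfies
\[
  \|Z-\mu(P)\|_p\le\epsilon\quad\text{and}\quad\|K\|_r\le c\,C(\epsilon)
  \qquad\text{under every }P\in\cP.
\]
\item The pair $(p,r)$ is admissible.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix \ref{app:main}. Note that (i) asks for no
uniformity in $P$. When $p\le q$, the following estimator attains (ii), after
$\epsilon$ is scaled by a constant.

\begin{definition}[Batched estimator]
\label{def:batch}
Let $T:=C(\epsilon)$ and
\[
  (\lambda,m_i):=\begin{cases}
    (2^\gamma,\ 1),&\beta\ge\gamma,\\
    (2^{2\alpha+\gamma-\beta},\ \lceil s_i^2/w_i^2\rceil),&\beta<\gamma.
  \end{cases}
\]
Let $L$ be the least integer with $\lambda^L\ge T$, and set
$S:=\sum_{i\le L}s_i\sqrt{\kappa_i}$ and
$n_i:=\lceil Ts_i/(S\sqrt{\kappa_i})\rceil$. Choose $u\in(r,\rho_0p')$, and draw
$R\in\N$ with $\P(R=k)=\omega_k\propto\lambda^{-uk}$. With independent
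realisations $\Delta_i^{(j)}$, put
\[
  Z:=\sum_{i=1}^L\frac1{n_i}\sum_{j=1}^{n_i}\Delta_i^{(j)}
  +\frac1{\omega_R\,m_{L+R}}\sum_{j=1}^{m_{L+R}}\Delta_{L+R}^{(j)}.
\]
\end{definition}

This has the form $\sum_i(\E N_i)^{-1}\sum_{j\le N_i}\Delta_i^{(j)}$ of the
general scheme of \citet{vihola}, and for $\beta\ge\gamma$ it is the hybrid
scheme of that paper. Thus, for $p\le q$, estimators of that form already attain
every pair of moments that any algorithm attains. The batches matter when
$\beta<\gamma$ and $\beta<2\alpha$. By \eqref{eq:single}, a single term
estimator needs $\rho<\beta/(2\gamma)$ in the model $|\Delta_i|=s_i$, and this
bound is then smaller than $\rho_0$.

\begin{example}
Let $\alpha=\gamma=1$ and $p\le q$.
\begin{enumerate}[(i)]
\item If $\beta=2$, the admissible pairs are those with $1/p+1/r>1$.
\item If $\beta=1$, finite expected cost allows exactly the moments $p<2$, and
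finite variance allows exactly $r<1$. The complexity is
$\epsilon^{-2}(\log\epsilon)^2$.
\item If $\beta=1/2$, then $\rho_0=2/5$. Finite expected cost allows $p<5/3$,
and finite variance allows $r<4/5$, at complexity $\epsilon^{-5/2}$. Single term
estimators are confined to $p<4/3$ and $r<1/2$, respectively.
\end{enumerate}
\end{example}

An estimator can also have more moments than the levels themselves. The
construction clips the samples and debiases the clipping, and the threshold may
jump at $p=q$. For instance, with $\beta=2$, $\gamma=1$ and $q=2$, finite
variance allows every $r<2$, whereas $p>2$ allows exactly $r<p'/2$, which
excludes finite expected cost.

\begin{remark}
\label{rem:coupled}
Theorem \ref{thm:main} is unchanged if the estimator may also request a jointly
distributed $(\Delta_1,\ldots,\Delta_i)$ at cost $\kappa_i$, and must work for
all joint laws with marginals in $\cP$. Indeed, when the levels are independent,
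such a request amounts to $i$ ordinary calls of total cost at most $c\kappa_i$.
\end{remark}

\section{Asymptotic efficiency}
\label{sec:eff}

For an allocation $(\pi_i)$, the limiting variance and cost per sample shared by
MLMC and the stratified estimator \citep{vihola} are
\[
  \sigma_\infty^2:=\sum_{i\ge1}\frac{\var(\Delta_i)}{\pi_i}
  \qquad\text{and}\qquad\bar\kappa:=\sum_{i\ge1}\pi_i\kappa_i.
\]
In the stratified estimator, the allocation determines the tails too. The next
result separates the two choices.

\begin{theorem}
\label{thm:eff}
Assume Condition \ref{cond:rates} with $\beta>\gamma$. Let $(p,r)$ be admissible
with $p<\infty$, and suppose that $p\le q$ or $q>2$. Let $(\pi_i)$ be positive
probabilities with $\bar\kappa<\infty$. Then there are estimators $Z_n$,
unbiased on $\cP$ and with costs $K_n$, such that under every $P\in\cP$ with
$\sigma_\infty^2<\infty$,
\begin{enumerate}[(i)]
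\item $\sqrt n\,(Z_n-\mu(P))\to N(0,\sigma_\infty^2)$ in distribution, with
convergence of the absolute moments of all orders up to and including $p$;
\item $\|K_n/n-\bar\kappa\|_r\to0$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix \ref{app:eff}. At the Milstein rates with
$q\ge4$, for example, the optimal value of $\sigma_\infty^2\bar\kappa$ is
compatible with a kurtosis tending to three and a cost moment of any prescribed
order $r<4/3$.

\section{Exactly normal errors}
\label{sec:normal}

As $p\to\infty$, the bound on $r$ tends to $\rho_0\wedge(1-1/q)$. Below this
limit, the whole law of the error can be prescribed. An estimator with a known
law of the relative error was constructed by \citet{huber17} for a mean of
variables in $[0,1]$. Here, the samples are unbounded and every finite number of
levels leaves a bias.

\begin{theorem}
\label{thm:normal}
Assume Condition \ref{cond:rates} with $2<q<\infty$, and let $r>0$. The
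following are equivalent.
\begin{enumerate}[(i)]
\item For some $\epsilon>0$, some estimator has $Z\sim N(\mu(P),\epsilon^2)$ and
$\E_PK^r<\infty$ under every $P\in\cP$.
\item There is a constant $c$ such that, for every $\epsilon\in(0,1/e)$, some
estimator has $Z\sim N(\mu(P),\epsilon^2)$ and $\|K\|_r\le c\,C(\epsilon)$ under
every $P\in\cP$.
\item $r<\rho_0\wedge(1-1/q)$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix \ref{app:normal}. It uses the Poisson
rejection device of \citet{bpr} and the linear Bernoulli factory of
\citet{huber16}. Multilevel randomisation and Bernoulli factories were combined
earlier by \citet{bz}, for exact simulation of diffusions.

The estimator in (ii) gives fixed-width confidence intervals with exact coverage
at every confidence level. Its cost exceeds $yC(\epsilon)$ with probability at
most $cy^{-r}$.

\section{Discussion}
\label{sec:discussion}

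When only the rates of the approximations are known, the heavy tails of unbiased
estimators cannot be removed by any design. They can be divided between the
error and the cost, subject only to a bound on $r(1-1/p)$. The division does not
affect the order of complexity, nor the limiting efficiency in Theorem
\ref{thm:eff}. This suggests allocating the coarse levels as in MLMC, and
choosing the law of the fine levels according to the tail that matters more in
the application. In the subcanonical regime, the fine levels should be sampled
in batches.

The results have some limitations. Only calls to the levels are charged, and the
constants have not been optimised. Theorem \ref{thm:normal} needs the bounds in
Condition \ref{cond:rates} to be known, constants included, and is not proposed
as a practical algorithm. We have not settled the case $q=2<p$ of Theorem
\ref{thm:eff}, or the cases $q\in\{2,\infty\}$ of Theorem \ref{thm:normal}.
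Finally, the lower bounds do not restrict methods whose unbiasedness rests on
further analytic knowledge of the model.

\appendix

\section{Change of measure lemma}

\begin{lemma}
\label{lem:change}
Let $1<p\le\infty$ and $\mathrm{d}Q_i=(1+h_i)\,\mathrm{d}P_i$, where
$|h_i|\le1$. Suppose that $\|Z-a\|_p\le B$ under both $P$ and $Q$, for a
constant $a$. Then there is a $P$-martingale with $M_0=0$, $|M_j|\le3$ and
$|M_j-M_{j-1}|\le2|h_{I_j}(X_j)|$, constant after the estimator halts, such that
\[
  |\E_QZ-\E_PZ|\le3B\,(\E_P|M_\infty|^{p'})^{1/p'}.
\]
\end{lemma}

\begin{proof}
The product $\Lambda_j:=\prod_{k\le j}(1+h_{I_k}(X_k))$, frozen at halting, is
the likelihood ratio on $\sigma(U,X_1,\ldots,X_j)$. Let
$\tau:=\inf\{j:\Lambda_j\ge2\}$ and $M_j:=\Lambda_{j\wedge\tau}-1$. This
martingale satisfies the stated bounds. On $A:=\{\tau<\infty\}$ we have
$M_\infty\ge1$, so
\[
  \P_Q(A)=\E_P[(1+M_\infty)\I_A]\le2\,\E_P|M_\infty|^{p'}.
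\]
Summing over the values of the halting time, we find
\[
  \E_QZ-\E_PZ=\E_P\big[(Z-a)(M_\infty\I_{A^c}-\I_A)\big]+\E_Q\big[(Z-a)\I_A\big].
\]
Since $|M_\infty\I_{A^c}-\I_A|\le|M_\infty|$, H\"older's inequality applied to
both terms gives the claim.
\end{proof}

\section{Proofs of Theorem \ref{thm:local} and Proposition \ref{prop:coupled}}
\label{app:local}

It is enough to consider finite $I$. For $i\in I$, take bounded functions $g_i$
with $\|g_i(\Delta_i)\|_{p'}\le1$, and let
$h_i:=t\kappa_i^\rho(g_i-\E g_i(\Delta_i))$. Let $h_i:=0$ for $i\notin I$. For
small $t>0$, we have $|h_i|\le1\wedge\delta$, and the resulting model
$Q\in\cN_\delta(P)$ satisfies
\[
  \mu(Q)-\mu(P)=tG,\qquad
  G:=\sum_{i\in I}\kappa_i^\rho\,\E\big[g_i(\Delta_i)(\Delta_i-\E\Delta_i)\big].
\]
Lemma \ref{lem:change} applies with $a=\mu(P)$ and $B=\epsilon+t|G|$. For
$1\le p'\le2$, the inequality of \citet{vbe} states that
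$\E|M_\infty|^{p'}\le2\sum_j\E|M_j-M_{j-1}|^{p'}$. The level $I_j$ is chosen
before $X_j$ is drawn, and $\|h_i(\Delta_i)\|_{p'}\le2t\kappa_i^\rho$. Therefore,
\begin{equation}
  \E_P|M_\infty|^{p'}\le2(4t)^{p'}\sum_{i\in I}\kappa_i^r\,\E_PN_i
  \le2(4t)^{p'}\,\E_PK_I^r,
  \label{eq:vbe}
\end{equation}
where the last step uses $r\ge1$. It follows that
$|G|\le24(\epsilon+t|G|)\|K_I\|_r^\rho$. Letting $t\to0$ and taking the supremum
over the $g_i$ proves \eqref{eq:local}.

For Proposition \ref{prop:coupled}, take $g_i:=\sgn D_i$,
$h_i:=t\kappa_i^\rho(g_i-\E(g_i\mid\F_{i-1}))$ and
$\mathrm{d}Q/\mathrm{d}P:=\prod_{i\in I}(1+h_i)$. The conditional law of $\xi_i$
given $\F_{i-1}$ is reweighted by $1+h_i$. Each call at level $i$ thus
multiplies the likelihood ratio by $1+h_i$, evaluated on the copy concerned, and
the proof of Lemma \ref{lem:change} applies unchanged. Because
$|h_i|\le2t\kappa_i^\rho$, the bound \eqref{eq:vbe} holds. Finally,
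$\E_QY-\E_PY=t\sum_{i\in I}\kappa_i^\rho\E|D_i|+O(t^2)$, and we conclude as
above. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Clearly (ii) implies (i). That (i) implies (iii) is a special case of the
following lemma, which is also used for Theorem \ref{thm:normal}.

\begin{lemma}
\label{lem:nec}
Assume Condition \ref{cond:rates}, and let $1<p\le\infty$. Let $G$ be a function
with a continuous, strictly positive derivative. Suppose that
$\E_PZ=G(\mu(P))$, $\|Z\|_p<\infty$ and $\E_PK^r<\infty$ under every $P\in\cP$.
Then $(p,r)$ is admissible.
\end{lemma}

\begin{proof}
The target is bounded on $\cP$, so $|\mu(Q)-\mu(P)|\le c|\E_QZ-\E_PZ|$ for all
$P,Q\in\cP$.

We first obtain a uniform moment bound. The laws allowed at a given level form a
closed set in total variation, by Fatou's lemma and uniform integrability. Hence
$\cP$ is completely metrisable in the product topology. For finite $p$, the map
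$P\mapsto\E_P[(|Z|^p\wedge m)\I\{K\le m\}]$ is continuous, because it involves
at most $m$ calls to finitely many levels. Taking the supremum over $m$ shows
that $\|Z\|_p$ is lower semicontinuous in $P$, and then so is
$\|Z\|_\infty=\sup_{p<\infty}\|Z\|_p$. By Baire's theorem, $\|Z\|_p$ is bounded
on a non-empty open set. Consequently, there are $B<\infty$ and laws
$P_1,\ldots,P_{i_0}$ such that $\|Z\|_p\le B$ under every model in $\cP$
beginning with these laws. All models below begin with them.

Let $P_i$ be uniform on $\{-s_i,s_i\}$ for all $i>i_0$. Fix one such $i$, put
$\eta:=w_i/s_i\le1$, and let $Q$ differ from $P$ only at level $i$, with
$h_i(x)=\eta\sgn x$. Then $Q\in\cP$ and $\mu(Q)-\mu(P)=w_i$. The martingale of
Lemma \ref{lem:change} has predictable quadratic variation
$\langle M\rangle_\infty\le4\eta^2N_i$, and its largest increment is
$d^*\le2\eta\sqrt{N_i}$. By \citet[Theorem 21.1]{burkholder},
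\[
  \E|M_\infty|^v\le c_v\,\E\big[\langle M\rangle_\infty^{v/2}+(d^*)^v\big]
  \qquad\text{for every }v>0.
\]
Take $v:=p'\wedge2r$. Since $|M_\infty|\le3$ and $N_i^{v/2}\le N_i^r$, we get
$\E_P|M_\infty|^{p'}\le c\eta^v\,\E_PN_i^r$. With $\theta:=v/p'=1\wedge2\rho$,
Lemma \ref{lem:change} gives $w_i\le c\eta^\theta(\E_PN_i^r)^{1/p'}$, and so
\[
  s_i^\theta w_i^{1-\theta}\kappa_i^\rho
  \le c\big(\E_P[K^r\I\{K\ge\kappa_i\}]\big)^{1/p'}\to0
  \qquad\text{as }i\to\infty.
\]
The left-hand side is $2^{if(\rho)}$, where
$f(\rho)=(2\alpha+\gamma-\beta)\rho-\alpha$ for $\rho\le1/2$ and
$f(\rho)=\gamma\rho-\beta/2$ for $\rho\ge1/2$. The function $f$ is strictly
increasing and vanishes at $\rho_0$. Hence $\rho<\rho_0$.

Suppose finally that $p>q$ and $\rho\ge1-1/q$. By decreasing $r$, we may assume
that $\rho=1-1/q$, and then $r<1$. Now let $P_i=\delta_0$ for all $i>i_0$. Let
$Q$ differ from $P$ only at $i=i_0+1$, where it moves mass $\eta$ to the point
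$s_i\eta^{-1/q}$. For small $\eta>0$, we have $Q\in\cP$ and
$\mu(Q)-\mu(P)=s_i\eta^\rho$. The runs under $P$ and $Q$ can be coupled to agree
outside an event of probability at most $\E_P(1\wedge\eta N_i)$. This is
$o(\eta^r)$ as $\eta\to0$ by dominated convergence, because
$\eta^{-r}(1\wedge\eta N_i)$ tends to zero and is at most $N_i^r$. H\"older's
inequality now gives $s_i\eta^\rho=o(\eta^{r/p'})=o(\eta^\rho)$, a
contradiction.
\end{proof}

It remains to show that (iii) implies (ii). From here on, the constants $c$
depend only on the exponents and on $\lambda$.

\begin{lemma}
\label{lem:roulette}
Let $p<\infty$, $\lambda>1$ and $\nu>\rho$. Suppose that estimators $B_k$ and
their costs $K_k$ satisfy $\|B_k\|_p\le\sigma\lambda^{-\nu k}$ and
$\|K_k\|_r\le t\lambda^k$ for $k\ge1$. Then $\sum_k\E B_k$ has an unbiased
estimator $B$ with $\|B\|_p\le c\sigma$ and $\|K\|_r\le ct$.
\end{lemma}

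\begin{proof}
Choose $u\in(r,\nu p')$, let $\P(R=k)=\omega_k\propto\lambda^{-uk}$, and put
$B:=B_R/\omega_R$. Then $\E|B|^p\le c\sigma^p\sum_k\lambda^{(u(p-1)-\nu p)k}$
and $\E K^r\le ct^r\sum_k\lambda^{(r-u)k}$. Both series converge, and Fubini's
theorem gives the mean.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $p<\infty$, and suppose that $p\le q$ or $\rho<1-1/q$. Let $W_1,\ldots,W_J$
be independent, with $\sum_j\|W_j\|_q^2\le\sigma^2$ for a known $\sigma$, and
let one realisation of the whole vector cost $t$. Then $\sum_j\E W_j$ has an
unbiased estimator $B$ with $\|B-\E B\|_p\le c\sigma$ and $\|K\|_r\le ct$.
\end{lemma}

\begin{proof}
If $p\le q$, take $B=\sum_jW_j$ and use the Marcinkiewicz--Zygmund and Minkowski
inequalities at the exponent $p\vee2$.

Let $p>q$. By Bernstein's inequality, $B_0:=\sum_j[W_j]_\sigma$ satisfies
$\|B_0-\E B_0\|_p\le c\sigma$. For $k\ge1$, let $B_k$ be the average of
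$\lceil2^{qk}\rceil$ independent copies of
\[
  \sum_j\big([W_j]_{2^k\sigma}-[W_j]_{2^{k-1}\sigma}\big).
\]
Then $\sum_{k\ge0}\E B_k=\sum_j\E W_j$. Each summand is at most $2^{k-1}\sigma$
in absolute value, and vanishes unless $|W_j|>2^{k-1}\sigma$. Since
$\sum_j\E|W_j|^q\le\sigma^q$, the number of non-zero summands in all the copies
has mean at most $2^{q+1}$. It is a sum of independent indicators, so its $L^p$
norm is at most $c$. Hence $\|B_k\|_p\le c\sigma2^{-(q-1)k}$, at a cost of at
most $2^{qk+1}t$. Apply Lemma \ref{lem:roulette} with $\lambda=2^q$ and
$\nu=1-1/q$, and add the result to $B_0$.
\end{proof}

We use the notation of Definition \ref{def:batch}. Directly from the definitions,
\begin{equation}
  \kappa_i\le\lambda^i,\qquad m_i\kappa_i\le2\lambda^i,\qquad
  w_i\vee\frac{s_i}{\sqrt{m_i}}\le\lambda^{-\rho_0i},\qquad
  T\le\lambda^L\le\lambda T.
  \label{eq:batch}
\end{equation}
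We also have
\begin{equation}
  S/\sqrt T\le c\epsilon\qquad\text{and}\qquad T^{-\rho_0}\le\epsilon.
  \label{eq:budget}
\end{equation}
Indeed, if $\beta>\gamma$, then $S\le c$ and $\rho_0>1/2$. If $\beta=\gamma$,
then $S=L\le c\log(1/\epsilon)$ and $\rho_0=1/2$. If $\beta<\gamma$, then
$S\le c2^{(\gamma-\beta)L/2}=c\lambda^{(1/2-\rho_0)L}$ and
$T=\epsilon^{-1/\rho_0}$.

Let $(p,r)$ be admissible. Apply Lemma \ref{lem:block} to the variables
$\Delta_i^{(j)}/n_i$ with $i\le L$ and $j\le n_i$. Here
$\sum_{i\le L}s_i^2/n_i\le S^2/T\le c\epsilon^2$, and the vector costs at most
$T+\sum_{i\le L}\kappa_i\le cT$. We obtain an unbiased estimator of
$\sum_{i\le L}\E\Delta_i$ with $L^p$ error at most $c\epsilon$ and $L^r$ cost at
most $cT$.

For $i=L+k$ with $k\ge1$, apply Lemma \ref{lem:block} to the variables
$\Delta_i^{(j)}/m_i$ with $j\le m_i$. By \eqref{eq:batch} and \eqref{eq:budget},
this gives an unbiased estimator $B_k$ of $\E\Delta_i$ with
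$\|B_k\|_p\le c\epsilon\lambda^{-\rho_0k}$ and $\|K_k\|_r\le cT\lambda^k$. Lemma
\ref{lem:roulette} with $\nu=\rho_0$ then estimates $\sum_{i>L}\E\Delta_i$
without bias, with $L^p$ norm at most $c\epsilon$ and $L^r$ cost at most $cT$.
Adding the two estimators and scaling $\epsilon$ by a constant proves (ii). \qed

\section{Proof of Theorem \ref{thm:eff}}
\label{app:eff}

It suffices to define $Z_n$ for large $n$. Let $m$ be the largest integer with
$\sum_{i\le m}(\kappa_i+1/\pi_i)\le\log n$, so that $m\to\infty$ and
$m\le\log n$. Let $\phi(x):=x$ if $p\le q$, and $\phi(x):=[x]_m$ otherwise. With
$\ell_i:=\lceil n\pi_i\rceil$, define
\[
  H_n:=\sum_{i=1}^m\frac1{\ell_i}\sum_{j=1}^{\ell_i}\phi(\Delta_i^{(j)}).
\]
Its cost is deterministic and equals $n\bar\kappa+o(n)$.

Consider the independent centred summands $W$ of $\sqrt n(H_n-\E H_n)$. Since
$\phi$ is a contraction, level $i$ contributes at most $\var(\Delta_i)/\pi_i$ to
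the variance and to the Lindeberg sum. For fixed $i$, these contributions tend
to $\var(\Delta_i)/\pi_i$ and to zero, respectively. By dominated convergence,
$\sqrt n(H_n-\E H_n)\to N(0,\sigma_\infty^2)$ in distribution, with convergence
of the second moment. If $p>2$, then also
\[
  \sum\E|W|^p\le(2m)^p\,n^{1-p/2}\sum_{i\le m}\pi_i^{1-p}\to0.
\]
Split each $W$ into $W\I\{|W|\le1\}$ and $W\I\{|W|>1\}$, and centre both parts.
By Rosenthal's inequality, the sum of the first parts is bounded in $L^{p+1}$,
and the sum of the second parts tends to zero in $L^p$. The absolute moments up
to order $p$ therefore converge in all cases.

The remainder is $\mu(P)-\E H_n=\sum_i\E\Delta_i'$, where
$\Delta_i':=\Delta_i-\phi(\Delta_i)\I\{i\le m\}$. Choose
$\tilde\beta\in(\gamma,\beta)$. Let $\tilde q:=q$ if $p\le q$, and choose
$\tilde q\in(2,q)$ otherwise. These choices can be made so that $(p,r)$ remains
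admissible for the parameters $(\tilde\beta/2,\tilde\beta,\gamma,\tilde q)$. For
$i\le m$, either $\Delta_i'=0$ or
$\|\Delta_i'\|_{\tilde q}\le m^{1-q/\tilde q}s_i$ with $\tilde q<q$. For $i>m$,
we have
$\|\Delta_i'\|_{\tilde q}\le2^{-(\beta-\tilde\beta)m/2}2^{-\tilde\beta i/2}$.
Hence
\[
  \|\Delta_i'\|_{\tilde q}\le\eta_n2^{-\tilde\beta i/2}\qquad\text{for all }i,
\]
where $\eta_n\to0$ does not depend on $P$. We may enlarge $\eta_n$ so that
$n\eta_n\to\infty$.

Apply Theorem \ref{thm:main}(ii) to the levels $\Delta_i'/\eta_n$ with
$\epsilon=(n\eta_n)^{-1/2}$, and multiply the output by $\eta_n$. This estimates
the remainder without bias, with $L^p$ error at most $\sqrt{\eta_n/n}$ and $L^r$
cost at most $cn\eta_n$. Its sum with $H_n$ is the required $Z_n$. \qed

\section{Proof of Theorem \ref{thm:normal}}
\label{app:normal}

Clearly (ii) implies (i). If (i) holds, the mean of $\I\{Z>0\}$ is
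$\Phi(\mu(P)/\epsilon)$, where $\Phi$ is the standard normal distribution
function. Lemma \ref{lem:nec} with $p=\infty$ then gives (iii).

Assume (iii), so that $r<1$. We use two facts repeatedly. First, the variance of
a normal output can be increased at no cost by adding independent noise. Second,
if a routine of cost $K'$ is run independently a stopping time $N$ of times,
then the total cost has mean $\E N\,\E K'$ and $r$th moment at most
$\E N\,\E(K')^r$. This follows from Wald's identity and the subadditivity of
$x^r$.

\begin{lemma}
\label{lem:gauss}
Let $\sigma>0$.
\begin{enumerate}[(i)]
\item If $|X|\le h\sigma$ for a known $h>0$, then $N(\E X,\sigma^2)$ can be
simulated from an expected number of at most $c(h+h^2)$ copies of $X$.
\item Let $X_k$ be countably many estimators, with costs $K_k$ and known bounds
$|X_k|\le b_k$. If $\sum_kb_k\le A\sigma$ and
$\sum_kb_k\E K_k^r\le A\sigma t^r$, then $N(\sum_k\E X_k,\sigma^2)$ can be
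simulated with $\E K^r\le cA(1+A)t^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), scale so that $\sigma=1$, and suppose first that $h\le1$. Draw $V$ with
density proportional to $e^{-v^2/2+h|v|}$, and then a Poisson$(2h|V|)$ number of
copies of $X$. Each copy independently rejects $V$ with probability
$(1-\sgn(V)X/h)/2$. Repeat until no copy rejects. Given $V$, acceptance has
probability $e^{-h|V|+V\E X}$, so the accepted value is $N(\E X,1)$. The
expected total number of copies is
\[
  2h\int|v|e^{-v^2/2+h|v|}\,\mathrm{d}v\Big/\int e^{-v^2/2+v\E X}\,\mathrm{d}v\le ch.
\]
If $h>1$, average $\lceil h^2\rceil$ independent $N(\E X,h^2)$ variables
obtained in this way, and add noise.

For (ii), let $b:=\sum_kb_k$. Choose $k$ with probability $b_k/b$ and put
$X:=bX_k/b_k$. Then $|X|\le b$ and $\E X=\sum_k\E X_k$, and the cost of $X$ has
$r$th moment at most $A\sigma t^r/b$. Part (i) needs at most $c(1+A)b/\sigma$
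copies on average.
\end{proof}

\begin{lemma}
\label{lem:gblock}
Let $I$ be a finite set of levels, let $t\ge\max_{i\in I}\kappa_i$, and put
$S_I:=\sum_{i\in I}s_i\sqrt{\kappa_i}$ and $\sigma:=S_I/\sqrt t$. Then
$N(\sum_{i\in I}\E\Delta_i,2\sigma^2)$ can be simulated with $\E K^r\le ct^r$.
\end{lemma}

\begin{proof}
Write $\Delta_i=\sum_{k\ge0}D_{ik}$, where $D_{i0}:=[\Delta_i]_{2s_i}$ and
$D_{ik}:=[\Delta_i]_{2^{k+1}s_i}-[\Delta_i]_{2^ks_i}$ for $k\ge1$. Set
\[
  b_{ik}:=2s_i2^{-(q-1)k}\qquad\text{and}\qquad t_{ik}:=2^{qk}\kappa_i.
\]
By \citet[Theorem 1]{huber16}, if $A>1$ and a coin has unknown success
probability $x\le1/(2A)$, then a coin with success probability $Ax$ can be
simulated from at most $19A$ tosses on average. For $k\ge1$, one call yields a
coin with probability $\E(0\vee D_{ik})/(2^ks_i)\le2^{-qk}$, and likewise for
$-D_{ik}$. Amplify both coins with $A=2^{qk-1}$, and multiply their difference
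by $b_{ik}$. The result $X_{ik}$ has mean $\E D_{ik}$, is bounded by $b_{ik}$,
and has expected cost at most $19t_{ik}$. The same holds for $X_{i0}:=D_{i0}$.

Consider first the finitely many pairs with $t_{ik}\le t$. Let
\[
  f_{ik}:=\frac{b_{ik}\sqrt{t_{ik}}}{S_I}
  =\frac{2s_i\sqrt{\kappa_i}}{S_I}\,2^{-(q/2-1)k}.
\]
Since $q>2$, the sum $F$ of all the $f_{ik}$ is a finite constant. Use Lemma
\ref{lem:gauss}(i) to simulate independent $N(\E X_{ik},\sigma^2f_{ik}/F)$
variables. Here $h^2=Ff_{ik}t/t_{ik}$, so the total expected cost is at most
\[
  c\sum_{t_{ik}\le t}\big(f_{ik}t+\sqrt{f_{ik}t\,t_{ik}}\big)
  \le ct+c\sqrt t\sum_{k\ge0}2^{-(q/2-1)k/2}\sum_{i:\,t_{ik}\le t}\sqrt{t_{ik}}
  \le ct,
\]
because $t_{ik}$ grows geometrically in $i$. The variances add up to at most
$\sigma^2$.

For the other pairs, note that $b_{ik}=2s_i(\kappa_i/t_{ik})^{1-1/q}$. For
$v\in\{0,r\}$, summing the geometric series in $k$ gives
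\[
  \sum_{t_{ik}>t}b_{ik}t_{ik}^v
  \le ct^v\sum_{i\in I}s_i(\kappa_i/t)^{1-1/q}\le c\sigma t^v,
\]
where we used $r<1-1/q$, $\kappa_i\le t$ and $1-1/q\ge1/2$. By Jensen's
inequality, the cost of $X_{ik}$ has $r$th moment at most $ct_{ik}^r$. Lemma
\ref{lem:gauss}(ii) therefore applies to these pairs. Add all the outputs, and
add noise to reach the variance $2\sigma^2$.
\end{proof}

We return to the notation of Definition \ref{def:batch}. By \eqref{eq:batch} and
\eqref{eq:budget}, Lemma \ref{lem:gblock} with $I=\{1,\ldots,L\}$ and
$t=\lambda^L$ produces a normal variable with mean $\sum_{i\le L}\E\Delta_i$ and
a known variance at most $c\epsilon^2$, with $\E K^r\le cT^r$.

Let $i>L$, $a_i:=\lambda^{-\rho_0i}$ and $x_i:=\E\Delta_i/a_i\in[-1,1]$. Lemma
\ref{lem:gblock} with $I=\{i\}$ and $t=m_i\kappa_i$ produces $N(x_i,2)$
variables, after scaling and adding noise, with $\E K^r\le c\lambda^{ri}$. We
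convert them into a bounded unbiased estimator. The Fourier series of a smooth,
odd, $2\pi$-periodic extension of the identity gives
\[
  x=\sum_{k\ge1}d_k\sin(kx)\quad\text{for }|x|\le1,
  \qquad\text{with}\quad\sum_kk^2|d_k|<\infty.
\]
Let $d:=\sum_k|d_k|$, choose $k$ with probability $|d_k|/d$, and let $V$ be the
average of $k^2$ independent $N(x_i,2)$ variables. Then
$\E[\sin(kV)\mid k]=e^{-1}\sin(kx_i)$. Consequently,
\[
  X_i:=e\,d\,a_i\sgn(d_k)\sin(kV)
\]
has mean $\E\Delta_i$, is bounded by $ca_i$, and has a cost with $r$th moment at
most $c\lambda^{ri}$.

Since $r<\rho_0$, we have
$\sum_{i>L}a_i\lambda^{vi}\le cT^{v-\rho_0}\le c\epsilon T^v$ for $v\in\{0,r\}$.
Lemma \ref{lem:gauss}(ii) thus simulates $N(\sum_{i>L}\E\Delta_i,\epsilon^2)$
with $\E K^r\le cT^r$. The sum of the two independent outputs is normal, with
mean $\mu(P)$ and a known variance at most $c\epsilon^2$. Scaling $\epsilon$ by
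a constant and adding noise proves (ii). \qed

\begin{thebibliography}{99}

\bibitem[Barankin(1949)]{barankin}
E.~W. Barankin. Locally best unbiased estimates.
\emph{Ann. Math. Statist.} 20:477--501, 1949.

\bibitem[Beskos et~al.(2006)]{bpr}
A.~Beskos, O.~Papaspiliopoulos and G.~O. Roberts. Retrospective exact simulation
of diffusion sample paths with applications. \emph{Bernoulli} 12:1077--1098, 2006.

\bibitem[Blanchet and Zhang(2020)]{bz}
J.~Blanchet and F.~Zhang. Exact simulation for multivariate It\^o diffusions.
\emph{Adv. Appl. Probab.} 52:1003--1034, 2020.

\bibitem[Burkholder(1973)]{burkholder}
D.~L. Burkholder. Distribution function inequalities for martingales.
\emph{Ann. Probab.} 1:19--42, 1973.

\bibitem[Cui et~al.(2021)]{cui}
Z.~Cui, C.~Lee, L.~Zhu and Y.~Zhu. On the optimal design of the randomized
unbiased Monte Carlo estimators. \emph{Oper. Res. Lett.} 49:477--484, 2021.

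\bibitem[Giles(2008)]{giles08}
M.~B. Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.} 56:607--617, 2008.

\bibitem[Giles(2015)]{giles15}
M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24:259--328, 2015.

\bibitem[He and Zheng(2026)]{hz}
J.~He and C.~Zheng. Error analysis and optimal sample allocation for randomized
unbiased estimation: the single term estimator. arXiv:2610.36699, 2026.

\bibitem[Heinrich(2001)]{heinrich}
S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific
Computing}, 58--67. Springer, 2001.

\bibitem[Huber(2016)]{huber16}
M.~Huber. Nearly optimal Bernoulli factories for linear functions.
\emph{Combin. Probab. Comput.} 25:577--591, 2016. Theorem numbering as in
arXiv:1308.1562.

\bibitem[Huber(2017)]{huber17}
M.~Huber. A Bernoulli mean estimate with known relative error distribution.
\emph{Random Structures Algorithms} 50:173--182, 2017.

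\bibitem[McLeish(2011)]{mcleish}
D.~McLeish. A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods Appl.} 17:301--315, 2011.

\bibitem[Nacu and Peres(2005)]{np}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old.
\emph{Ann. Appl. Probab.} 15:93--115, 2005.

\bibitem[Rhee and Glynn(2015)]{rg}
C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for
SDE models. \emph{Oper. Res.} 63:1026--1043, 2015.

\bibitem[Syed and Wang(2023)]{sw}
Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly
nested expectations. arXiv:2301.04095, 2023.

\bibitem[Vihola(2018)]{vihola}
M.~Vihola. Unbiased estimators and multilevel Monte Carlo.
\emph{Oper. Res.} 66:448--462, 2018.

\bibitem[von Bahr and Esseen(1965)]{vbe}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a
sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36:299--303, 1965.

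\bibitem[Wang et~al.(2024)]{wbg}
G.~Wang, J.~Blanchet and P.~W. Glynn. When are unbiased Monte Carlo estimators
more preferable than biased ones? arXiv:2404.01431, 2024.

\bibitem[Wolfowitz(1947)]{wolfowitz}
J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for
sequential processes. \emph{Ann. Math. Statist.} 18:215--230, 1947.

\bibitem[Zheng et~al.(2018)]{zbg}
Z.~Zheng, J.~Blanchet and P.~W. Glynn. Rates of convergence and CLTs for
subcanonical debiased MLMC. In \emph{Monte Carlo and Quasi-Monte Carlo Methods
(MCQMC 2016)}. Springer, 2018.

\end{thebibliography}

\end{document}
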